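# Six Minimal Semantics for Prioritized Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite ground normal logic programs with constraints and a strict partial order on rules, and study all the ways of selecting their preferred answer sets. Call a selection *admissible* if it is invariant under renaming and satisfies five postulates: it selects an answer set whenever one exists, resolves a two-rule conflict in favour of the preferred rule, allows a fact to be split off, is path independent under added constraints, and ignores idle rules and vacuous negations. We prove that there are exactly six minimal admissible semantics, all lexicographic, and that every admissible semantics contains one of them. We also identify the greatest one. It follows that an admissible semantics giving unique answer sets under total orders agrees with one of the six on those orders. Exactly one of the six respects splitting along the priority order, and no admissible semantics respects all splits. Credulous reasoning is $\Sigma_2^P$-hard under every admissible semantics.

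## 1 Introduction

Priorities between rules are a standard way of saying which answer sets of a logic program are intended. They have been given many different semantics (Zhang and Foo 1997; Rintanen 1998a; Brewka and Eiter 1999; Wang et al. 2000; Delgrande et al. 2003; Šimko 2014). These are usually compared on examples, or by testing them against principles one semantics at a time.

Zhang (2003) drew attention to three structural properties: existence of a preferred answer set, its uniqueness, and evaluation by splitting. He studied them for the semantics of Zhang and Foo, and asked whether his results carry over to other systems. In this paper we ask which semantics *can* have such properties. A semantics may be any function of the program and its priorities that is invariant under renaming. We do not assume that it is computable or that it comes from a comparison of answer sets. We impose five postulates, two of which are modelled on the simplest cases of splitting, and call a semantics satisfying them admissible. All programs are finite, ground and normal, and may contain constraints.

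First, we bound every admissible semantics from both sides. It must reject an answer set if another one is obtained by exchanging applied rules, one for one, for more preferred rules (Theorem 1). It must accept everything accepted by one of six lexicographic semantics, and the same one of the six serves for all programs and all partial orders (Theorem 2). Both bounds are themselves admissible, so neither can be improved.

Second, we settle uniqueness and splitting for this class. On totally ordered programs, the six are the only admissible semantics that give unique answer sets (Theorem 3). No admissible semantics respects all splits. Among those that respect splits along the priority order there is a least one, the lexicographic semantics of Rintanen (Theorem 4). The two bounds also show that no admissible semantics can be translated into normal programs in polynomial time, unless $\mathrm{NP}=\Sigma_2^P$ (Theorem 5).

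Section 2 gives the postulates and their basic consequences. Section 3 proves the upper bound. Section 4 proves the lower bound, which is the main result, and derives the unique answer set theorem. Section 5 treats splitting and translation. Section 6 discusses related work and the limits of the results.

## 2 Prioritized Logic Programs and Admissible Semantics

A *rule* $r$ has the form
$$a_0\leftarrow a_1,\dots,a_m,\ \mathit{not}\ a_{m+1},\dots,\mathit{not}\ a_n ,$$
where the $a_i$ are ground atoms. Its head is $a_0$, and its *prerequisites* are $a_1,\dots,a_m$. A rule without a head is a *constraint*, and a rule $a_0\leftarrow$ is a *fact*. For a set $A$ of rules, $head(A)$ and $body(A)$ are the sets of atoms in their heads and bodies. We write $A+r$ and $A-r$ for adding and removing one rule.

A *prioritized logic program* (PLP) is a pair $\mathcal P=(\Pi,<)$. Here $\Pi$ is a finite set of rules, and $<$ is a strict partial order on the rules that have a head. As in Zhang (2003), $r<r'$ means that $r$ is *more* preferred. Rules are named, so two rules may have the same text. A rule keeps its name and its priorities when its body is edited, and subprograms carry the induced order.

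A rule is *applied* in a set $S$ of atoms if $S$ contains all its prerequisites and none of its negated atoms. A set of rules with heads is *grounded* if it can be listed so that every prerequisite is the head of an earlier rule. A *solution* of $\mathcal P$ is a grounded set $A$ that consists of exactly the rules applied in $head(A)$. The map $A\mapsto head(A)$ is a bijection from solutions to answer sets in the sense of Gelfond and Lifschitz (1988). We identify the two when convenient.

The reduct $e(\Pi,X)$ is obtained by deleting the rules that contain $\mathit{not}\ a$ for some $a\in X$, and erasing the prerequisites in $X$ from the others. A *split* of $\Pi$ is a partition $(\Pi_1,\Pi_2)$ with $head(\Pi_2)\cap body(\Pi_1)=\emptyset$. The two parts may share heads. Zhang's form of the splitting theorem of Lifschitz and Turner (1994), without priorities, is as follows.

> **Fact.** The solutions of $\Pi$ are the sets $A_1\cup A_2$, where $A_1$ is a solution of $\Pi_1$ and $A_2$ is a solution of $e(\Pi_2,head(A_1))$.

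Indeed, heads of $\Pi_2$ affect neither applicability nor groundedness in $\Pi_1$, and the reduct records exactly the effect of $head(A_1)$ on $\Pi_2$.

**Definition 1.** A *semantics* $\sigma$ assigns to each PLP $\mathcal P$ a set $\sigma(\mathcal P)$ of its answer sets, called *preferred*, and commutes with renaming atoms and rules. It is *admissible* if the following hold.

- **(P1) Existence.** If $\mathcal P$ has an answer set, then $\sigma(\mathcal P)\neq\emptyset$.
- **(P2) Priority.** The program $\mathcal P_0$ with rules $r_1: a\leftarrow\mathit{not}\ b$ and $r_2: b\leftarrow\mathit{not}\ a$, and with $r_1<r_2$, has $\{a\}$ as its only preferred answer set.
- **(P3) Facts.** If $f\in\Pi$ is the fact $a\leftarrow$, then $\sigma(\mathcal P)=\{S\cup\{a\}: S\in\sigma(e(\Pi-f,\{a\}),<)\}$.
- **(P4) Constraints.** When constraints are added, every preferred answer set that satisfies them stays preferred. If all preferred answer sets satisfy them, the preferred answer sets do not change.
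- **(P5) Idle parts.** The preferred answer sets do not change when (a) $\mathit{not}\ a$ is erased from a body and $a$ is the head of no rule, or (b) rules applied in no answer set are deleted and the answer sets remain the same.

We write $\sigma\subseteq\sigma'$ if $\sigma(\mathcal P)\subseteq\sigma'(\mathcal P)$ for all $\mathcal P$.

Postulate (P1) is the property in Zhang's Theorem 2. Postulate (P3) is splitting with a single fact as the first part. The first half of (P4) is one direction of splitting, with constraints as the second part. The second half is cumulativity for constraints, and the two halves together amount to path independence (Plott 1973). Invariance under simplifications such as (P3) and (P5) follows the approach of Brass and Dix (1997).

**Example 1.** The other direction of splitting cannot be required in (P4). If $\leftarrow a$ is added to $\mathcal P_0$, then (P1) forces $\{b\}$ to be preferred, although it is not preferred in $\mathcal P_0$. In particular, Zhang's splitting theorem (his Theorem 5) needs a proviso to be compatible with his Theorem 2.

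We now define the semantics that will turn out to be extremal. Linear orders list the most preferred element first.

**Definition 2.** A *type* is one of the six pairs $(\mathit{top},\kappa)$ and $(\mathit{bottom},\kappa)$ with $\kappa\in\{-1,0,1\}$. Let $A\neq B$ be subsets of a finite linear order $L$. For a type $\tau$, we say that $A$ is *$\tau$-better* than $B$ if $\kappa|A|>\kappa|B|$, or if $\kappa|A|=\kappa|B|$ and

- $\tau$ is a top type and the first element of $A\triangle B$ lies in $A$; or
- $\tau$ is a bottom type and the last element of $A\triangle B$ lies in $B$.

This is a linear order on the subsets. The semantics $\lambda_\tau$ selects the solutions that are $\tau$-best for some linear extension of $<$.

Thus a top type tries to apply the most preferred rules, and a bottom type tries to avoid the least preferred ones. If $\kappa\ne0$, the number of applied rules is first maximized or minimized.

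**Example 2.** Given a word containing both letters $+$ and $-$, take one rule for each position, ordered from left to right. Give the rules distinct heads, and let each body negate the heads of all rules with the opposite letter. There are two solutions, the $+$ rules and the $-$ rules. The winners are as follows.

| word | $(\mathit{top},1)$ | $(\mathit{top},0)$ | $(\mathit{top},-1)$ | $(\mathit{bottom},1)$ | $(\mathit{bottom},0)$ | $(\mathit{bottom},-1)$ |
|---|---|---|---|---|---|---|
| ${+}{+}{-}$ | $+$ | $+$ | $-$ | $+$ | $+$ | $-$ |
| ${-}{+}{+}$ | $+$ | $-$ | $-$ | $+$ | $-$ | $-$ |
| ${+}{-}{-}{+}$ | $+$ | $+$ | $+$ | $-$ | $-$ | $-$ |

The columns are distinct, so none of the six semantics contains another.

**Definition 3.** A set $A$ of rules *dominates* a set $B\ne A$ if there is a bijection $g:B\setminus A\to A\setminus B$ with $g(r)<r$ for all $r$. The semantics $\delta$ selects the solutions that no solution dominates.

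This is the order of Gale (1968). For $A\neq B$ it is equivalent to require a bijection $g:B\to A$ with $g(r)\le r$: starting from $r\in B\setminus A$, iterate $g$ until it leaves $B$. It follows that dominance is a strict partial order.

**Proposition 1.** *The six semantics $\lambda_\tau$ and the semantics $\delta$ are admissible.*

*Proof.* Invariance under renaming, (P1), (P2) and the first half of (P4) are immediate. Suppose that all selected solutions satisfy the added constraints. Then the best solution for each linear extension survives and remains best. Likewise, every dominated solution is dominated by an undominated one, which survives. This gives the second half of (P4).

The operations in (P3) and (P5) induce bijections between solutions that preserve $A\setminus B$ and $B\setminus A$. All our comparisons depend only on these two sets and the order on their union. Finally, the linear extensions of an induced suborder are exactly the restrictions of the linear extensions of the whole order. ∎

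From now on $\sigma$ is an arbitrary admissible semantics. Let $M$ be a nonempty set of solutions of $\mathcal P$. For each set $X$ of atoms of $\mathcal P$ that is not $head(A)$ for any $A\in M$, take the constraint that has the atoms in $X$ as prerequisites and negates all other atoms of $\mathcal P$. Call this set of constraints $K_M$, and put
$$\sigma_{\mathcal P}(M)=\sigma(\mathcal P\cup K_M).$$
This is a nonempty subset of $M$. For distinct solutions, write $A\succ B$ if $\sigma_{\mathcal P}(\{A,B\})=\{A\}$.

**Proposition 2.**

1. *If $K$ is any finite set of constraints that leaves exactly the solutions in $M$, then $\sigma(\mathcal P\cup K)=\sigma_{\mathcal P}(M)$.*
2. *If $\emptyset\ne M'\subseteq M$, then $\sigma_{\mathcal P}(M)\cap M'\subseteq\sigma_{\mathcal P}(M')$.*
3. *If $\sigma_{\mathcal P}(M)\subseteq M'\subseteq M$, then $\sigma_{\mathcal P}(M')=\sigma_{\mathcal P}(M)$.*
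4. *The relation $\succ$ is transitive.*

*Proof.* By (P4), both sides in (1) equal $\sigma(\mathcal P\cup K\cup K_M)$. Given (1), statements (2) and (3) are the two halves of (P4). If $A\succ B\succ C$, then (2) excludes $B$ and $C$ from $\sigma_{\mathcal P}(\{A,B,C\})$. So this set is $\{A\}$, and (3) gives $A\succ C$. ∎

Let $C$ be a grounded set of rules contained in every member of $M$. The *localization* $\mathcal P[M,C]$ consists of the rules in $\bigcup M\setminus C$, with two changes. Prerequisites in $head(C)$ are erased, and so is every $\mathit{not}\ a$ with $a\notin head(\bigcup M)$.

**Proposition 3.** *The sets $A\setminus C$, for $A\in M$, are solutions of $\mathcal P[M,C]$. Moreover,*
$$A\in\sigma_{\mathcal P}(M)\iff A\setminus C\in\sigma_{\mathcal P[M,C]}(\{B\setminus C:B\in M\}).$$

*Proof.* In $\mathcal P\cup K_M$, delete the rules of $\mathcal P$ outside $\bigcup M$. The members of $M$ remain solutions, and $K_M$ excludes any new answer set. So (P5b) applies.

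Next use (P5a) to erase, from the rules of $\bigcup M$, the negated atoms outside $head(\bigcup M)$. The rules of $C$ are applied in every member of $M$, so they now contain no negation. Split them off one at a time by (P3), in a grounded order. No other rule of $\bigcup M$ is deleted, since $head(C)\subseteq head(A)$ for all $A\in M$.

The result is $\mathcal P[M,C]$ together with some constraints. By the Fact, its solutions are exactly the sets $A\setminus C$. Apply Proposition 2(1). ∎

The next proposition lets us insert extra solutions into a program. A new fact is *fresh* if its head occurs nowhere else.

**Proposition 4.** *Let $M$ be a nonempty set of solutions of $\mathcal P$. Add a set $Z$ of fresh facts, with a distinguished member $z$. Add a disjoint set $N$ of further new facts, among which are fresh facts $z_i$ for $i\in I$. Extend $<$ in any way that leaves it unchanged on the old rules. For $i\in I$, let $C_i$ be a grounded set such that*

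- *$C_i$ contains $z_i$, but neither $z$ nor any $z_j$ with $j\neq i$;*
- *for some $A\in M$, the old rules of $C_i$ lie in $A$ and the old atoms of $head(C_i)$ lie in $head(A)$.*

*Form $\mathcal P'$ by adding $\mathit{not}\ head(z_i)$ to every rule outside $C_i$, for each $i$, and $\mathit{not}\ head(z)$ to every rule of $N$. Then all $C_i$ and all $A\cup Z$ with $A\in M$ are solutions of $\mathcal P'$, and*
$$\sigma_{\mathcal P'}(\{A\cup Z:A\in M\})=\{A\cup Z:A\in\sigma_{\mathcal P}(M)\}.$$

*Proof.* By the two conditions, no rule of $C_i$ negates an atom of $head(C_i)$. Every other rule is blocked by $head(z_i)$. So $C_i$ is a solution.

In $head(A\cup Z)$, the old rules behave as they do in $head(A)$, the rules of $Z$ are applied, and the rules of $N$ are blocked. So $A\cup Z$ is a solution. Finally, $\mathcal P'[\{A\cup Z:A\in M\},Z]=\mathcal P[M,\emptyset]$, and Proposition 3 gives the equation. ∎

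We often extend $<$ by inserting a chain of new rules between two comparable old rules and taking the transitive closure. This does not change the order on the old rules.

## 3 Mutual Defeat and Dominance

Postulate (P2) concerns only two rules that defeat each other directly. We now show that it propagates to any number of exchanges, even between rules that are not in conflict.

**Theorem 1 (Dominance Theorem).** *Let $\sigma$ be admissible. If a solution $A$ dominates a solution $B$, then $A\succ B$. Hence $\delta$ is the greatest admissible semantics.*

*Proof.* The second statement follows from the first by Propositions 1 and 2(2). We prove the first in three steps, each for all programs at once. Call $(A,B)$ *plain* if $A\cap B=\emptyset$ and the rules of $A\cup B$ have no prerequisites and pairwise distinct heads.

*Step 1: plain pairs.* By Proposition 3 we may replace $\mathcal P$ by $\mathcal P[\{A,B\},\emptyset]$. Write $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$, where $a_i<b_i$. If $n=1$, the program is a renaming of $\mathcal P_0$, and (P2) applies.

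For general $n$, take new atoms $t_i$ and add the rules
$$u_i:\ t_i\leftarrow\mathit{not}\ head(a_i),\ \mathit{not}\ head(b_i),\qquad a_i<u_i<b_i .$$
Add $\mathit{not}\ t_i$ and $\mathit{not}\ t_n$ to $a_i$. Add $\mathit{not}\ t_i$ and $\mathit{not}\ t_1$ to $b_i$. For $0\le j\le n$, put
$$U_j=\{u_1,\dots,u_j,a_{j+1},\dots,a_n\},\qquad W_j=\{b_1,\dots,b_j,u_{j+1},\dots,u_n\}.$$

These sets are solutions. None of them blocks its own rules. In $U_j$, each missing $a_i$ is blocked by $t_i$, and each missing $u_i$ by $head(a_i)$. The $b_i$ are blocked by $t_1$ if $j\ge1$, and as before if $j=0$. The argument for $W_j$ is the same, with $t_n$ blocking the $a_i$ when $j<n$.

In the sequence $A=U_0,\dots,U_n=W_0,\dots,W_n=B$, each step replaces one rule by a less preferred one. Localizing two consecutive sets at their intersection gives the case $n=1$. So $A\succ B$ in the enlarged program. Its localization to $\{A,B\}$ is the original program, so $A\succ B$ holds there too.

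*Step 2: disjoint pairs.* Call a rule of $A\cup B$ *complex* if it has a prerequisite or shares its head with another rule of $A\cup B$. We use induction on the number of complex rules. Step 1 is the base case.

Suppose that $A$ has a complex rule. List $A$ in a grounded order with the non-complex rules first, and let $r$ be the last rule. Then $r$ is complex, $A-r$ is grounded, and the prerequisites of $r$ lie in $head(A-r)$. Let $b\in B$ be the rule matched with $r$ by dominance. Apply Proposition 4 with $M=\{A,B\}$, $Z=\{z\}$, fresh facts $N=\{u,z_1\}$, and
$$r<u<z<z_1<b,\qquad C_1=A-r+u+z_1 .$$
Localizing $(A+z,C_1)$ at $A-r$ gives the plain pair $(\{r,z\},\{u,z_1\})$. So $A+z\succ C_1$ by Step 1. The set $C_1$ dominates $B+z$, using $u<z$, $z_1<b$ and the other old matches. This pair is disjoint and has fewer complex rules, so $C_1\succ B+z$. Hence $A+z\succ B+z$, and Proposition 4 gives $A\succ B$.

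If only $B$ has complex rules, choose $r\in B$ in the same way, and let $a\in A$ be its match. Use
$$a<z_1<z<u<r,\qquad C_1=B-r+u+z_1 .$$
Now $A+z\succ C_1$ by induction, using $a<z_1$ and $z<u$. Also $C_1\succ B+z$, since localizing at $B-r$ gives the plain pair $(\{z_1,u\},\{z,r\})$. Again $A\succ B$.

*Step 3: arbitrary pairs.* We use induction on the number of atoms of $head(A)\cap head(B)$ that are prerequisites of rules in $A\cup B$. If there are none, the rules of $A\cap B$ have no prerequisites. Localizing at $A\cap B$ then gives a disjoint pair, and Step 2 applies.

Otherwise let $p$ be such an atom. Choose matched rules $a<b$ with $a\in A\setminus B$ and $b\in B\setminus A$. Apply Proposition 4 with $M=\{A,B\}$, $Z=\{y,z\}$ and $N=\{f,z_1,z_2\}$, where $f$ is a new fact $p\leftarrow$, and with
$$a<z_2<y<f<z<z_1<b,\qquad C_1=A+f+z_1,\qquad C_2=B+f+z_2 .$$
We claim that
$$A\cup Z\ \succ\ C_1\ \succ\ C_2\ \succ\ B\cup Z .$$
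Localizing the first pair at $A$ gives $(\{y,z\},\{f,z_1\})$. Localizing the last pair at $B$ gives $(\{z_2,f\},\{y,z\})$. Step 1 applies to both.

In the middle pair, $C_1$ dominates $C_2$, using $a<z_2$, $z_1<b$ and the other old matches. Localizing at $\{f\}$ erases the prerequisite $p$ everywhere, so the induction hypothesis applies. This proves the claim, and Proposition 4 gives $A\succ B$. ∎

The case of a single exchange is Principle I of Brewka and Eiter (1999). So every admissible semantics satisfies that principle.

## 4 Minimal Semantics and Unique Answer Set

This section proves that every admissible semantics contains some $\lambda_\tau$. If it did not, there would be six counterexamples, one for each type. We shall assemble copies of them into one program in which every answer set is rejected. We begin by putting the counterexamples into a normal form.

**Definition 4.** A *table* is a PLP without constraints, together with a family of sets $C_j$, its *rows*, whose union is the set of all rules. Each row $C_j$ contains a distinguished rule $z_j$, its *flag*. The flag lies in no other row, and its head is the head of no other rule. The body of each rule $r$ consists exactly of the literals $\mathit{not}\ head(z_j)$ with $r\notin C_j$.

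Every row is a solution. Localizing a table to two or more rows, at any set of rules common to them, gives a table again.

**Proposition 5.** *Suppose that $\lambda_\tau\not\subseteq\sigma$. Then there is a table $\mathcal T$ with rows $C_0,\dots,C_m$, where $m\geq1$, such that*

1. *$C_0\notin\sigma_{\mathcal T}(\{C_0,\dots,C_m\})$;*
2. *every flag is incomparable with every non-flag rule;*
3. *for some linear extension of the order on the non-flag rules, $C_0-z_0$ is $\tau$-better than $C_j-z_j$ for all $j\ge1$.*

*Proof.* Take a solution $A_0\notin\sigma(\mathcal P)$ that is $\tau$-best for a linear extension $L$. Let $A_1,\dots,A_m$ be the other solutions. By (P1), $m\ge1$. Write $head(A_0)=\{p_1,\dots,p_k\}$. Here $k\geq 1$, because answer sets form an antichain under inclusion.

Add the following rules:

- fresh facts $Z=\{y_1,\dots,y_k,z\}$ and $z_0,\dots,z_m$;
- facts $F=\{f_1,\dots,f_k\}$, where $f_i$ is $p_i\leftarrow$;
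- a fresh fact $r^+$ for each $r\in\bigcup_j A_j\setminus A_0$.

Extend the order by the relations $r^+<r$ and
$$z_j<y_1<f_1<y_2<f_2<\dots<y_k<f_k<z<z_0\qquad(1\le j\le m),$$
and take the transitive closure. For $0\le j\le m$, put
$$B_j=(A_j\cap A_0)\cup\{r^+:r\in A_j\setminus A_0\}\cup F\cup\{z_j\}.$$
These sets are grounded, because they contain $F$. Their old rules and old head atoms all come from $A_0$. So Proposition 4 gives a program in which all $A_j\cup Z$ and all $B_j$ are solutions.

Consider the choice among these $2m+2$ solutions.

- $A_0\cup Z$ is already rejected among the sets $A_j\cup Z$.
- $B_0$ is dominated by $A_0\cup Z$, using $y_i<f_i$ and $z<z_0$.
- For $j\ge1$, $A_j\cup Z$ is dominated by $B_j$, using $r^+<r$, $z_j<y_1$, $f_i<y_{i+1}$ and $f_k<z$.

By Theorem 1 and Proposition 2(2), only $B_1,\dots,B_m$ can be chosen. By Proposition 2(3), $B_0$ is not chosen among $B_0,\dots,B_m$.

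Now localize $\{B_0,\dots,B_m\}$ at $F$. The remaining old rules lie in $A_0$, so all their prerequisites and all their old negative literals are erased. The literal $\mathit{not}\ head(z)$ is erased as well. What remains is a table with rows $C_j=B_j\setminus F$, and it satisfies (1) and (2). For (3), order the non-flag rules as in $L$, with $r^+$ in the place of $r$. ∎

Next we show that one of the six types occurs in every weighting of a suitable poset. An *embedding* of posets is an injection $\varphi$ with $x<y\iff\varphi(x)<\varphi(y)$. A function $w:V\to\mathbb R$ on a poset is *monotone* if it is injective and $u<v$ implies $w(u)>w(v)$. For a set $A$, let $w(A)=\sum_{v\in A}w(v)$.

We use the following case of the Ramsey theorem for finite posets with linear extensions (Nešetřil and Rödl 2016, Theorem 1.1; see also Paoli et al. 1985).

> For every finite poset $B$ with a linear extension, there is a finite poset $V$ with a linear extension such that the following holds. For every two-colouring of the incomparable pairs of $V$, there is an embedding of $B$ in $V$ that preserves the linear extensions and whose image has all its incomparable pairs in one colour.

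**Proposition 6.** *For each type $\tau$, let $Q_\tau$ be a finite poset with labelled elements and a linear extension $L_\tau$. There is a finite labelled poset $V$ with the following property. For every monotone $w:V\to\mathbb R$, there are a type $\tau$ and a label-preserving embedding $\varphi:Q_\tau\to V$ such that $w(\varphi A)>w(\varphi B)$ whenever $A$ is $\tau$-better than $B$ under $L_\tau$.*

*Proof.* Fix $n\ge1$ with $n\ge|Q_\tau|$ for all $\tau$.

*Step 1.* We show that there is an $N$ such that any $N$ distinct reals include
$$s_1>t_1>s_2>t_2>\dots>s_n>t_n$$
with this property, for some type $\tau$: for all choices $x_i\in[t_i,s_i]$, the sums of the $x_i$ order the subsets of $\{1,\dots,n\}$ according to $\tau$.

Bisect the interval spanned by the given points. Keep a half that contains at least half of the points, and record the outer endpoint of the other half. Repeat with the points kept, and at the end let $c$ be a remaining point. If the span before round $i$ has length $\ell_i$, then $\ell_{i+1}\le\ell_i/2$, and the point recorded in round $i$ is at a distance between $\ell_i/2$ and $\ell_i$ from $c$.

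Put $R=2n$. For large $N$ we can therefore select $4n+1$ recorded points on one side of $c$ whose distances from $c$ differ pairwise by factors of at least $R$. At most two of these distances lie strictly between $|c|/R$ and $R|c|$. So there are $2n$ selected points whose distances are either all at most $|c|/R$ (case I) or all at least $R|c|$ (case II). Take these as the $s_i$ and $t_i$.

Write $x_i=c+\theta\rho_i$, where $\theta=\pm1$ is fixed and $\rho_i>0$. The $\rho_i$ differ pairwise by factors of at least $R$, and they obey the same bound in terms of $|c|$. For a nonzero $\varepsilon\in\{-1,0,1\}^n$,
$$\sum_i\varepsilon_ix_i=c\sum_i\varepsilon_i+\theta\sum_i\varepsilon_i\rho_i .$$
In case I with $\sum_i\varepsilon_i\ne0$, the first term determines the sign, since $n|c|/R<|c|$. Otherwise, let $\rho$ be the largest $\rho_i$ with $\varepsilon_i\neq0$. Its term determines the sign, since everything else has absolute value at most $(2n-1)\rho/R<\rho$.

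The largest $\rho_i$ has the first index if $\theta=1$, and the last index if $\theta=-1$. So we obtain a top type if $\theta=1$ and a bottom type if $\theta=-1$. In case I, $\kappa$ is the sign of $c$. In case II, $\kappa=0$.

*Step 2.* Let $B$ be a finite labelled poset with a linear extension. We find a finite labelled poset $V$ such that, for *every* linear extension of $V$, some embedding of $B$ preserves both the labels and the linear orders. Without labels this is the known ordering property of posets.

First ignore the labels. Add to $B$ three elements $x,y,z$, listed in this order, whose only comparability is $x<z$. Take $V$ from the Ramsey theorem. Given another linear extension of $V$, colour each incomparable pair according to whether the two extensions agree on it. In a monochromatic copy they cannot disagree, since $z$ would then precede $y$ and $y$ would precede $x$. So they agree on the whole copy.

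For labels, replace each $b\in B$ by a chain $b'<b''$, consecutive in the linear order, whose elements inherit the relations of $b$. Apply the unlabelled case to get a poset $V_0$, and label its elements arbitrarily. For each pair $u<v$ in $V_0$ and each label $h$, add an element $(u,v,h)$ with label $h$ and $u<(u,v,h)<v$. Let $V$ be the transitive closure. In $V$ we have $(u,v,h)<(u',v',h')$ exactly when $v\le u'$.

Any linear extension of $V$ restricts to $V_0$ and so gives a copy of the doubled poset. The map $b\mapsto(b',b'',\mathrm{label}(b))$ is then the required embedding.

*Step 3.* Take $N$ pairwise incomparable *markers*, listed in a row and labelled arbitrarily. For each $\tau$ and each choice of $|Q_\tau|$ distinct gaps between consecutive markers, take a separate copy of $Q_\tau$. Let $B$ be the disjoint union of the markers and these copies. Give it a linear extension that puts the $i$-th element of each copy, under $L_\tau$, into the $i$-th of its chosen gaps. Take $V$ from Step 2.

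A monotone $w$ gives a linear extension of $V$ by decreasing weight, and hence a copy of $B$. Apply Step 1 to the weights of its markers, obtaining a type $\tau$. For each $i\le|Q_\tau|$, choose a gap between the markers of weights $s_i$ and $t_i$. The copy of $Q_\tau$ belonging to these gaps is as required. ∎

The last ingredient turns a statement about all weightings into a finite closed configuration. A *move* is a finite subset of $\mathbb Z^V$.

**Proposition 7.** *Let $V$ be finite, and let finitely many moves be given. Suppose that for every injective $w\in\mathbb R^V$, some move has $w\cdot d<0$ for all its members $d$. Then there is a finite nonempty set $X\subseteq\mathbb Z_{>0}^V$ such that every $x\in X$ has a move with $x+d\in X$ for all its members $d$.*

*Proof.* Let $D$ be the union of the moves. Let $X$ be the set of integer points of the form $\sum_{d\in D}t_d\,d$ with real coefficients $t_d\in[-1,1]$. This set is finite and contains $0$.

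For $x\in X$, choose a representation that minimizes $\sum t_d^2$. The vectors $\mathrm{sign}(t_d)\,d$ with $t_d\ne0$ have no nontrivial nonnegative linear dependence. Otherwise, subtracting a small multiple of that dependence would reduce the sum of squares. So $0$ is outside their convex hull, and there is a $w$ with $\mathrm{sign}(t_d)\,(w\cdot d)>0$ whenever $t_d\neq0$. This condition is open, so we may take $w$ injective.

Take the move given by the hypothesis for $w$. Each of its members $d$ has $t_d\le0$. Raising $t_d$ by $1$ shows that $x+d\in X$. Finally, translate $X$ so that all coordinates are positive. ∎

**Theorem 2 (Six Semantics Theorem).** *For every admissible semantics $\sigma$ there is a type $\tau$ such that*
$$\lambda_\tau(\mathcal P)\subseteq\sigma(\mathcal P)\subseteq\delta(\mathcal P)\quad\text{for every PLP }\mathcal P .$$
*The minimal admissible semantics are exactly the six $\lambda_\tau$.*

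*Proof.* The upper bound is Theorem 1. The last statement follows from the lower bound, Proposition 1 and Example 2. So suppose that $\sigma$ contains no $\lambda_\tau$. For each $\tau$, take a table $\mathcal T_\tau$ from Proposition 5. We omit $\tau$ from the notation for its rows $C_0,\dots,C_m$ and flags $z_0,\dots,z_m$.

*The moves.* Form $Q_\tau$ from the poset of rules of $\mathcal T_\tau$ by adding two elements $g^+$ and $g^-$. Put $g^+<z_j$ for $j\ge1$ and $z_0<g^-$, and take the transitive closure. Define
$$E_0=C_0-z_0+g^-,\qquad E_j=C_j-z_j+g^+\quad(j\ge1).$$
Extend the linear order of Proposition 5(3) to a linear extension $L_\tau$ of $Q_\tau$. Put the flags and $g^\pm$ after all other elements for a top type, and before them for a bottom type. Proposition 5(2) allows this. Then $E_0$ is $\tau$-better than $E_j$ for every $j\ge1$.

Label each non-flag rule by its head. Label the flags and $g^\pm$ by one further atom. Take $V$ from Proposition 6, with atoms as labels. Let $\chi$ denote indicator vectors. We use two kinds of moves.

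- For $u<v$ in $V$, there is the *exchange move* $\{\chi_u-\chi_v\}$.
- For each $\tau$ and each label-preserving embedding $\varphi:Q_\tau\to V$, there is the *table move* $\{d_1,\dots,d_m\}$, where $d_j=\chi_{\varphi E_j}-\chi_{\varphi E_0}$.

An injective $w$ that is not monotone is negative on an exchange move. A monotone $w$ is negative on all members of some table move, by Proposition 6. So Proposition 7 gives a set $X$. Fix a suitable move for each $x\in X$, and let $X_0$ be the set of points assigned a table move.

*The program.* A *token* is a pair $(v,i)$ with $v\in V$ and $i\ge1$. We regard it as a rule whose head is the label of $v$, and call $v$ its *position*. For $x\in X$, let
$$[x]=\{(v,i):v\in V,\ 1\le i\le x_v\}.$$
Let $x\in X_0$ have the move given by $\tau$ and $\varphi$. Define $\psi_x$ on $Q_\tau$ as follows.

- If $q\in E_0$, then $\psi_x(q)=(\varphi q,\ x_{\varphi q})$.
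- If $q\notin E_0$ and $q$ is not a flag, then $\psi_x(q)=(\varphi q,\ x_{\varphi q}+1)$.
- $\psi_x(z_j)$ is a new rule $z_{x,j}$, with a new atom as its head and with position $\varphi z_j$.

Order all tokens and new rules by their positions in $V$. Rules with the same position are incomparable. Put $H_x=[x]\setminus\psi_x(E_0)$. Then
$$[x]=H_x\cup\psi_x(E_0),\qquad[x+d_j]=H_x\cup\psi_x(E_j)\quad(j\ge1).\tag{1}$$
Define
$$R_{x,j}=H_x\cup\psi_x(C_j)\qquad(0\le j\le m).$$
Since $z_0<g^-$ and $g^+<z_j$, the equations (1) show that
$$R_{x,0}\text{ dominates }[x],\qquad[x+d_j]\text{ dominates }R_{x,j}\quad(j\ge1).\tag{2}$$

If $x$ is assigned an exchange move $\{d\}$, then $[x+d]$ dominates $[x]$. Since $X$ is finite and dominance is a strict order, following exchange moves from any point eventually reaches $X_0$. Hence $X_0\neq\emptyset$. By (2), every $[x]$ with $x\in X$ is dominated by some $R_{x',0}$.

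Let $\mathcal T$ be the table whose rows are all the sets $R_{x,j}$, with flags $z_{x,j}$. Let $M$ be its set of rows.

*Every row is rejected.* Let $j\ge1$. Then $R_{x,j}$ is dominated by $[x+d_j]$, and $x+d_j\in X$. So it is dominated by some row $R_{x',0}$. By Theorem 1 and Proposition 2(2), $R_{x,j}\notin\sigma_{\mathcal T}(M)$.

For $R_{x,0}$, localize $\{R_{x,0},\dots,R_{x,m}\}$ at $H_x$. The result is a table with rows $\psi_x(C_j)$. The map $\psi_x$ preserves and reflects priorities, and it preserves the heads of non-flag rules. So this table is a renaming of $\mathcal T_\tau$. By Propositions 5(1) and 3, $R_{x,0}$ is not chosen among $R_{x,0},\dots,R_{x,m}$. By Proposition 2(2), $R_{x,0}\notin\sigma_{\mathcal T}(M)$.

Thus $\sigma_{\mathcal T}(M)=\emptyset$, which contradicts (P1). ∎

**Theorem 3 (Unique Answer Set Theorem).** *For an admissible semantics $\sigma$, the following are equivalent.*

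1. *Every totally ordered PLP that has an answer set has exactly one preferred answer set.*
2. *There is a type $\tau$ such that $\sigma$ agrees with $\lambda_\tau$ on all totally ordered PLPs.*

*Proof.* Each $\lambda_\tau$ satisfies (1), so (2) implies (1). Under (1), the inclusion $\lambda_\tau(\mathcal P)\subseteq\sigma(\mathcal P)$ of Theorem 2 is an equality for every totally ordered $\mathcal P$. ∎

## 5 Splitting and Translating Prioritized Logic Programs

We return to general splits. In view of Example 1, we require nothing when the second part eliminates a preferred answer set of the first.

**Definition 5.** Let $(\Pi_1,\Pi_2)$ be a split of $\mathcal P$. A semantics $\sigma$ *respects* the split if
$$\sigma(\mathcal P)=\{S_1\cup S_2:\ S_1\in\sigma(\Pi_1,<),\ S_2\in\sigma(e(\Pi_2,S_1),<)\}$$
holds whenever $e(\Pi_2,S_1)$ has an answer set for every $S_1\in\sigma(\Pi_1,<)$. The split is *ordered* if $r<r'$ for all rules $r\in\Pi_1$ and $r'\in\Pi_2$ that have heads.

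**Theorem 4 (Splitting Theorem).**

1. *No admissible semantics respects all splits. This holds even for totally ordered programs in which $\Pi_2$ has no negation and no constraints.*
2. *The semantics $\lambda_{(\mathit{top},0)}$ respects all ordered splits, and it is contained in every admissible semantics that does so.*
3. *An admissible semantics that respects all ordered splits and satisfies condition (1) of Theorem 3 agrees with $\lambda_{(\mathit{top},0)}$ on totally ordered programs.*

*Proof.* In the examples below, $\Pi_1$ consists of the rules $r_1<r_2$ of $\mathcal P_0$.

(1) Let $\Pi_2$ consist of $r_0:c\leftarrow b$ and $r_3:d\leftarrow a$, with $r_0<r_1<r_2<r_3$. Respecting this split would make $\{a,d\}$ preferred. Its solution $\{r_1,r_3\}$ is dominated by the solution $\{r_0,r_2\}$, contrary to Theorem 1.

(2) For an ordered split, the linear extensions of $<$ are the concatenations $L_1L_2$ of linear extensions of the two parts. Type $(\mathit{top},0)$ compares solutions first on $\Pi_1$ and then on $\Pi_2$. By the proviso in Definition 5, the $L_1$-best solution $A_1$ of $\Pi_1$ extends to a solution of $\Pi$. So the best solution of $\Pi$ is $A_1\cup A_2$, where $A_2$ is the $L_2$-best solution of $e(\Pi_2,head(A_1))$. Letting $L_1$ and $L_2$ vary gives the required equation. If $\Pi_1$ has no solution, both sides are empty.

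Now let $\sigma$ be admissible and respect ordered splits. By Theorem 2, $\lambda_\tau\subseteq\sigma$ for some $\tau$. Let $\Pi_2$ be a single rule, ranked last.

- If it is $c\leftarrow b$, then $\sigma$ selects only $\{a\}$. The two types with $\kappa=1$ select $\{b,c\}$.
- If it is $c\leftarrow a$, then $\sigma$ selects only $\{a,c\}$. The two types with $\kappa=-1$ and the type $(\mathit{bottom},0)$ select $\{b\}$.

Hence $\tau=(\mathit{top},0)$.

(3) This follows from (2), as in the proof of Theorem 3. ∎

Another way to evaluate a PLP is to translate it into an ordinary program, as Delgrande et al. (2003) do. The two bounds in Theorem 2 are close enough to give a complexity lower bound for every semantics between them.

**Theorem 5.** *For every admissible $\sigma$, it is $\Sigma_2^P$-hard to decide whether a given atom belongs to some preferred answer set of a given PLP. The problem is $\Sigma_2^P$-complete for $\delta$ and for each $\lambda_\tau$.*

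*Proof.* Let $\exists U\forall Y\,\Phi$ be a quantified Boolean formula with $\Phi$ in disjunctive normal form, and let $s$ be a new variable. For each $v\in U\cup Y\cup\{s\}$, take the rules
$$r_v:\ v\leftarrow\mathit{not}\ \bar v,\qquad\bar r_v:\ \bar v\leftarrow\mathit{not}\ v .$$
The only priorities are $r_v<\bar r_v$ for $v\in Y\cup\{s\}$. Add the constraint $\leftarrow\bar s,y$ for each $y\in Y$. For each term $t$ of $\Phi$, add the constraint $\leftarrow s,t$, writing $\bar v$ for $\neg v$.

All solutions have the same size. For each assignment $\alpha$ to $U$, exactly one solution $A_\alpha$ extends $\alpha$ and derives $\bar s$, and it makes all of $Y$ false. The other solutions derive $s$ and correspond to the assignments that falsify $\Phi$.

If some extension of $\alpha$ falsifies $\Phi$, the corresponding solution dominates $A_\alpha$. So $A_\alpha$ is not preferred.

Otherwise, every other solution differs from $A_\alpha$ on $U$. Choose a linear extension that lists the $U$-rules of $A_\alpha$ first and the other $U$-rules last. Then $A_\alpha$ is best for all six types, so it is preferred by Theorem 2.

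Thus $\bar s$ belongs to a preferred answer set if and only if the formula is true. For membership, guess a solution, and in the case of $\lambda_\tau$ also a linear extension. An NP oracle checks that no solution dominates it or, respectively, is $\tau$-better. ∎

The same problem for normal programs without priorities is in NP. So, unless $\mathrm{NP}=\Sigma_2^P$, no admissible semantics has a polynomial-time translation into normal programs whose answer sets, restricted to the original atoms, are the preferred ones.

## 6 Conclusion

For finite programs, five postulates place every semantics between the dominance semantics and one of six lexicographic semantics. Adding uniqueness leaves exactly six possibilities on totally ordered programs. Adding ordered splitting leaves one.

That one is not a new semantics. It is the logic programming form of the lexicographic priorities of Rintanen (1998a), whose complexity in default logic is studied in Rintanen (1998b). What we add is that it is forced, and that the hardness extends to every admissible semantics. The comparisons in Definition 2 are also familiar as monomial orders. Hillar et al. (2016) note that the lexicographic, graded lexicographic and graded reverse lexicographic orders are invariant under increasing maps.

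Postulates for priorities were proposed by Brewka and Eiter (1999) and, with emphasis on existence, by Šefránek and Šimko (2011). Staworko et al. (2012) use existence and uniqueness postulates for database repairs. These works exhibit semantics satisfying their postulates, whereas our theorems constrain all semantics satisfying ours.

Our method is in the tradition of Arrow's theorem, applied to defaults by Doyle and Wellman (1991) and to lexicographic combination by Andréka et al. (2002). Those results start from preference relations to be aggregated. Here no preference between answer sets is given, and a semantics may inspect the whole program. The plan of building one instance in which every solution is locally rejected has a precedent in equilibrium selection (Norde et al. 1996).

The postulates are real restrictions. The preferred answer sets of Brewka and Eiter (1999), Wang et al. (2000) and Delgrande et al. (2003) give up (P1). The semantics of Zhang and Foo gives up (P3), as the program $\mathcal P_2'$ in Zhang (2003) shows. His splits keep an auxiliary fact to record the priorities that would otherwise be lost. Our theorems do not apply to these semantics. We have also not described all admissible semantics between the two bounds, nor treated infinite ground programs.
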